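# The Price of Feedback Order in Memory-Limited Batched Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The known memory–batch trade-off for Lipschitz bandits assumes that results reach the learner in the order in which it submitted the actions. We determine the minimax regret without this assumption, up to logarithmic factors, for $T$ rounds, dimension $d$, $W\gtrsim_d\log(eT)$ bits of memory, $B\ge2$ batches and $P\ge B-1$ passes over the logged results. With one pass per batch and $B\gtrsim_d\log\log T$, the regret is $\widetilde\Theta_d(T^{(d+1)/(d+2)}\Gamma^\theta)$, where $\Gamma=1\vee T^{d/(d+2)}/(BW)$. Submission order is known to give $\theta=\frac1{d(d+3)}$. We prove that $\theta=\frac{d+1}{d(2d+3)}$ for uniformly random order, and that $\theta=\frac1d$ when arrival times may depend on rewards. With fewer batches, a further term couples batch depth to memory. With polylogarithmic memory and batch budgets, $\widetilde\Theta_d(T^{d/(d+3)})$ passes in random order are necessary and sufficient to match a single reading in submission order.

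## 1 Introduction

A batched bandit learner submits many actions at once, often because the experiments run in parallel (Perchet et al., 2016; Gao et al., 2019). Parallel experiments need not finish in the order in which they were submitted. A learner with unlimited memory can sort the results. A learner with $W$ bits must process them as they come.

Lyu and Huang (2026) found the minimax regret of Lipschitz bandits on $[0,1]^d$ with $T$ rounds, $B$ batches and $W$ bits. In their model, as in the finite-arm model of Huang et al. (2026), results are read in submission order. Their policies rely on this. The pulls of each tested action are consecutive, so one accumulator can evaluate polynomially many actions in a batch. This raises a question:

> *How much of the memory–batch trade-off survives when the learner does not choose the order of its feedback?*

We give each pull a latency and log the results of a batch in order of latency. Every result arrives before the next batch starts and is labeled with its action, so only the order changes.

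**Theorem 1.1 (Informal main theorem; see Theorem 3.1).** *Let $W\gtrsim_d\log(eT)$ and $B\gtrsim_d\log\log T$, and allow one pass per batch. Put $\Gamma=1\vee T^{d/(d+2)}/(BW)$. The minimax regret is $\widetilde\Theta_d(T^{\frac{d+1}{d+2}}\Gamma^\theta)$, with $\theta$ as follows.*

| Order of results | $\theta$ | Regret for $d=1$ and polylogarithmic $B,W$ |
|---|---|---|
| Submission order (Lyu and Huang, 2026) | $\frac1{d(d+3)}$ | $\widetilde\Theta(T^{3/4})$ |
| Uniformly random | $\frac{d+1}{d(2d+3)}$ | $\widetilde\Theta(T^{4/5})$ |
| Worst latency laws independent of the reward, given the action | $\frac{d+1}{d(2d+3)}$ | $\widetilde\Theta(T^{4/5})$ |
| Worst reward-dependent latency laws, or adversarial order | $\frac1d$ | $\widetilde\Theta(T)$ |

Thus the budget $BW\approx T^{d/(d+2)}$ for near-optimal regret is the same in every order. Below that budget, the order changes the regret by polynomial factors.

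**Contributions.**

(i) **Minimax regret in random order.** We give matching bounds for all batch and pass budgets. The lower bound allows adaptive batch boundaries and repeated reading of all earlier logs. It has two terms with no counterpart in submission order, one of which depends jointly on memory and batch depth.

(ii) **Reward-dependent latencies.** If conditioning on the latency can shift the mean reward by $\eta$, the regret gains exactly the term $T\min\{\eta,(PW)^{-1/d}\}$. With one pass per batch, a shift of order $(BW)^{-1/d}$ already removes the whole polynomial advantage of two-scale policies over a regular grid.

### 1.1 Technique overview

We follow the two-scale view of Lyu and Huang. A policy with regret $R$ must test about $r^{-d}$ actions at precision $r=R/T$. If it knows the good regions only at a coarser resolution $s$, each test pull costs about $s$.

**Lower bound: shuffling spreads each test over the log.** Suppose an action is pulled at most $n$ times. Cut each shuffled log into about $nr$ segments. Each segment then holds at most $1/r$ of these pulls, and one bit retained from it carries only $O(r)$ evidence, summed over all local alternatives. So $P$ passes collect $O(PWnr^2)$ evidence, whereas $r^{-d}$ alternatives need evidence of order $r^{-d}$. This forces $n\gtrsim r^{-d-2}/(PW)$. We then show that both memory and batch depth limit $s$ on the same instances.

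**Upper bound: restart registers at random.** Coarse regions are screened using only sums, which do not depend on the order. For fine tests, each register occasionally discards its contents and starts averaging the action it is currently reading. In any order, many groups of pulls of a given action occupy short stretches of the log, and some register captures one of them.

**Reward-dependent latencies.** Early and late results can encode two sets whose intersection contains the optimum. Low regret then solves set disjointness.

## 2 Related work

**Memory and adaptivity in Lipschitz bandits.** Feng et al. (2022) treat batches alone, and Zhu and Huang (2025) treat memory alone. The closest work is Lyu and Huang (2026), which builds on Huang et al. (2026). We use their hard family, their decoding of regional bits from visit counts, and their bound through boundary states. Our screening procedure is a variant of their two active-set constructions that does not depend on the order. Our treatment of adaptive boundaries follows the event decomposition of Gao et al. (2019) and Feng et al. (2022).

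**Detection under information constraints.** Shamir (2014) showed that finding one $r$-biased coordinate among $K$ from i.i.d. vectors with $W$ bits takes $\Omega(K/(Wr^2))$ vectors. Braverman et al. (2016) and Dagan and Shamir (2018) obtained interactive and multi-pass bounds of this kind from the product structure of transcripts. Lemma 4.1 adapts these ideas to adaptively chosen, unbalanced designs, where we need a bound for each neighborhood separately. Lemma A.1 is a version of the level-one inequality; Barnes et al. (2020) use a similar sub-Gaussian argument. Tracking an item from a random stream position, and reducing disjointness to finding a maximum, both go back to Alon et al. (1999).

**Streaming and delayed bandits.** In streaming bandits the arms arrive in an external order, but the learner can sample a stored arm consecutively (Assadi and Wang, 2020; Agarwal et al., 2022). Reward-dependent delays (Lancewicki et al., 2021) and delayed Lipschitz bandits (Liu et al., 2026) have been studied without memory limits. Ryabchenko et al. (2026) limit the number of pending rounds that can be tracked, and choose these rounds at random. In those delay models the learner must act while feedback is missing. Here all feedback is available at every decision.

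## 3 Model and minimax regret

### 3.1 Batched policies with logged feedback

Let $d,W\ge1$, $2\le B\le T$ and $P\ge B-1$ be integers, and put $\ell_T=\log(eT)$. Constants $c_d,C_d>0$ depend only on $d$ and may change from line to line. Tildes hide powers of $\ell_T$. We write $\vee$ and $\wedge$ for maximum and minimum.

**Instances.** Give $\mathcal X=[0,1]^d$ the sup norm. An instance is a measurable family $(\nu_x)_{x\in\mathcal X}$ of laws of a reward $Y\in[0,1]$ and a latency $D\ge0$, such that $f(x)=\mathbb E_{\nu_x}Y$ is 1-Lipschitz. The gap of $x$ is $f^\star-f(x)$, where $f^\star=\max f$. The regret is the sum of the gaps of the $T$ actions.

An instance has *latency bias at most $\eta$* if, for every $x$,
$$|\mathbb E_{\nu_x}[Y\mid D]-f(x)|\le\eta\quad\text{almost surely.}$$
It is *shuffled* if $D$ is uniform on $[0,1]$ and independent of $Y$ under every $\nu_x$. Shuffled instances have bias $0$, and all instances have bias at most $1$.

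**Policies.** A policy has an independent random seed $\omega$ and a state $M\in\{0,1\}^W$, initialized from $\omega$. All maps below are measurable.

After $b$ batches and $\tau_b$ pulls, the policy chooses the next boundary $\tau_{b+1}>\tau_b$ and all actions $A_t$, $\tau_b<t\le\tau_{b+1}$, as functions of $(\omega,b,\tau_b,M)$. We require $\tau_0=0$ and $\tau_B=T$. If the horizon is reached early, all later boundaries equal $T$. Given the past, the pairs $(Y_t,D_t)$ in a batch are independent with laws $\nu_{A_t}$. The *log* of the batch lists the pairs $(A_t,Y_t)$ by increasing $D_t$, with ties broken by $t$.

The state changes only during *passes*. A pass reads one completed log from start to end. After each entry, it replaces $M$ by a function of $\omega$, $M$, the entry and the counters. The counters are the position in the log and the numbers of batches, pulls and passes so far. Between batches, the policy uses $\omega$, $M$ and the counters to decide whether to make another pass, and over which log. It makes at most $P$ passes on every run.

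Constant latencies and one pass after each nonfinal batch give the model of Lyu and Huang.

**Minimax regret.** Let $\mathfrak R^{\rm sh}_T(B,P,W)$ be the minimax expected regret over shuffled instances. Let $\mathfrak R^\eta_T(B,P,W)$ be the minimax expected regret over instances with latency bias at most $\eta$.

### 3.2 Minimax regret bounds

Put $p=d+2$, $\alpha=(d+1)/(d+2)$ and
$$\lambda_j=\sum_{i=1}^jp^{-i}=\frac{1-p^{-j}}{d+1},\qquad \lambda=\lambda_{B-2}.$$
Note that $p\lambda_j=1+\lambda_{j-1}$. Define $\Psi=\Psi_1\vee\Psi_2\vee\Psi_3\vee\Psi_4$, where
$$
\begin{aligned}
\Psi_1&=T^{\frac{d+2}{d+3+\lambda}},&
\Psi_2&=\left(\frac{T^{d+2}}{(BW)^{1/d}}\right)^{\frac1{d+3}},\\
\Psi_3&=\left(\frac{T^{2d+2}}{PW}\right)^{\frac1{2d+3+\lambda}},&
\Psi_4&=\left(\frac{T^{2d+2}}{PW\,(BW)^{1/d}}\right)^{\frac1{2d+3}}.
\end{aligned}
$$

**Theorem 3.1 (Minimax regret with logged feedback).** *For $T\ge T_d$, all $B,P,W$ as above, and all $\eta\in[0,1]$,*
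$$\mathfrak R_T^{\rm sh}(B,P,W)\ge c_d\Psi,\tag{1}$$
$$\mathfrak R_T^{\eta}(B,P,W)\ge c_d\Bigl[\Psi\vee T\bigl(\eta\wedge(PW)^{-1/d}\bigr)\Bigr].\tag{2}$$
*If $W\ge C_d\ell_T$, both bounds are attained up to a power of $\ell_T$, by policies that have fixed boundaries and read only the latest log.*

The four terms come from one equation. Define the testing cost and the available resolution by
$$\mathsf N(r)=r^{-d-2}\left(1\vee\frac{r^{-d}}{PW}\right),\qquad \sigma(R)=R^{-\lambda}\vee(BW)^{-1/d}.$$
Then $\Psi$ is the unique solution of
$$R=\sigma(R)\,\mathsf N(R/T).\tag{3}$$
Indeed, the right side is the maximum of four decreasing powers of $R$, whose fixed points are $\Psi_1,\dots,\Psi_4$. Also $T^\alpha\le\Psi\le T$.

**Dominant terms.** Up to logarithmic factors, $R_0=\Psi_1\vee\Psi_2$ is the regret in submission order (Lyu and Huang, 2026, Theorem 3.1). Both new terms are needed. For example, take $d=1$, $B=3$, $P=2$ and $W=T^a$. The exponent of $T$ in the shuffled regret is
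$$\frac{4-2a}5\ \text{ for }0<a\le\frac4{17},\qquad\frac{12-3a}{16}\ \text{ for }\frac4{17}\le a\le\frac4{13},\qquad\frac9{13}\ \text{ for }a\ge\frac4{13}.$$
The three pieces come from $\Psi_4$, $\Psi_3$ and $\Psi_1$. For $B=2$ and $P=1$, more memory helps until $W\approx T^{d/(d+3)}$, whereas logarithmic memory suffices in submission order.

**Corollary 3.2 (Pass complexity).** *Let $T\ge T_d$ and $W\ge C_d\ell_T$. If $PW\ge(T/R_0)^d$, then $\mathfrak R_T^1(B,P,W)=\widetilde O_d(R_0)$. Conversely, if $\mathfrak R_T^{\rm sh}(B,P,W)\le\Lambda R_0$ with $\Lambda\ge1$, then*
$$PW\ge c_d\Lambda^{-2d-4}(T/R_0)^d.$$

For polylogarithmic $B$ and $W$, this threshold is $P=\widetilde\Theta_d(T^{d/(d+3)})$. Appendix C derives the corollary and Theorem 1.1.

## 4 Lower bounds

This section proves (1). All instances in it are shuffled and have Bernoulli rewards.

### 4.1 Two-scale hard family

We use the family of Lyu and Huang (2026, Definition 4.1 and Appendix B.1). For $0<16r\le s\le s_d$, it provides integers $m\asymp_ds^{-d}$ and $q\asymp_d(s/r)^d$, and pairwise disjoint neighborhoods $G_{j,a,k}\subseteq\mathcal X$ indexed by $j\in[m]$, $a\in\{0,1\}$ and $k\in[q]$. For each $v\in\{0,1\}^m$ there are a base mean $f_v$ and local alternatives $f_{v,j,k}$. These are 1-Lipschitz, take values in $[1/4,3/4]$, and satisfy:

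- **(H1)** $1/4\le f_v\le1/4+s/4$, and $f_v$ has gap $s/4$ on every $G_{j,1-v_j,k}$.
- **(H2)** $0\le f_{v,j,k}-f_v\le r/2$. Outside $G_{j,v_j,k}$, the two means agree and $f_{v,j,k}$ has gap at least $r/2$.

Put $K=mq\asymp_dr^{-d}$. Fix a policy whose expected regret is at most $R$ on every shuffled instance, and write $\mathbb P_v$ for its law under $f_v$.

Results of the last batch cannot influence any action. We therefore let $\mathsf A=(A_t)_{t\le\tau_{B-1}}$, and let $N_{j,a,k}$ count the actions of $\mathsf A$ that lie in $G_{j,a,k}$.

### 4.2 Testing in a shuffled log

**Lemma 4.1 (Cost of a local test).** *There are $c_0,r_d>0$ such that the following holds. Let $r\le r_d$, $R\le Tr/64$ and*
$$n=c_0r^{-2}\left(1\vee\frac K{PW}\right).$$
*Then, for every $v$,*
$$\frac1K\sum_{j,k}\mathbb P_v(N_{j,v_j,k}>n)\ge\frac34.$$

The proof is in Appendix A.2. Note that $Kn\asymp_d\mathsf N(r)$. We may assume $r_d\le s_d/16$.

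### 4.3 Regional information

Let $V$ be uniform on $\{0,1\}^m$ and independent of $\omega$, and run the policy on $f_V$. Mutual information is measured in bits. The next lemma is the decoding step of Huang et al. and of Lyu and Huang, with the larger threshold $n$.

**Lemma 4.2 (Required information).** *Under the hypotheses of Lemma 4.1, if $R\le sKn/16$, then $I(V;\mathsf A\mid\omega)\ge m/6$.*

*Proof.* By (H1), each event $\{N_{j,1-v_j,k}>n\}$ costs at least $sn/4$ regret. So these events have average probability at most $1/4$.

For each $j$, draw $k$ uniformly and mark side $a$ if $N_{j,a,k}>n$. Let $\widehat V_j$ be the marked side if exactly one is marked, and a fair coin otherwise. Then
$$\mathbb P(\widehat V_j\ne V_j)=\tfrac12\bigl[1-\mathbb P(V_j\text{ marked})+\mathbb P(1-V_j\text{ marked})\bigr].$$
By Lemma 4.1, the average of this error over $j$ is at most $1/4$. Data processing, Fano's inequality and concavity of the binary entropy $h_2$ give $I(V;\mathsf A\mid\omega)\ge m(1-h_2(1/4))\ge m/6$. ∎

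Given $\omega$, the states at the starts of batches $2,\dots,B-1$ determine $\mathsf A$. Hence
$$I(V;\mathsf A\mid\omega)\le(B-2)W.\tag{4}$$
Batch depth gives a second bound on the same quantity. A separate batching lower bound would give only $\Psi_1$. To obtain $\Psi_3$, the depth restriction must hold on the instances where testing is expensive.

**Lemma 4.3 (Information available at a given depth).** *There is $c_1>0$, depending only on $d$, such that if $B\ge3$, $\log R\ge p^{B-2}$ and $s\le c_1R^{-\lambda}$, then $I(V;\mathsf A\mid\omega)\le m/12$.*

Appendix A.3 proves this by showing that, under every base instance, the first $B-2$ batches usually contain only $O_d(R^{p\lambda})$ pulls.

**Completing the lower bound.** Let $R$ be the larger of $1$ and the policy's worst expected regret on shuffled instances. Put $r=64R/T$. If $r>r_d$, then $R\ge c_dT\ge c_d\Psi$.

Otherwise, Lemma 4.1 with $s=s_d$ gives $T\ge\frac34Kn$. Therefore
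$$R\ge c_d\,r\,\mathsf N(r),\qquad\text{and in particular}\qquad R^{-1/(d+1)}\le C_dr.\tag{5}$$
Now put $s=c_2\sigma(R)$, with $c_2\le s_d\wedge c_1$ sufficiently small. We claim that $R\ge c_ds\,\mathsf N(r)$. If $s<16r$, this follows from (5). If $s\ge16r$, it suffices by Lemma 4.2 to show that $I(V;\mathsf A\mid\omega)<m/6$. There are two cases.

- If $B=2$ or $\sigma(R)=(BW)^{-1/d}$, then (4) bounds the information by $c_2^ds^{-d}<m/6$.
- Otherwise $B\ge3$ and $\sigma(R)=R^{-\lambda}$. If $\log R<p^{B-2}$, then (5) gives $R^{-\lambda}\le eR^{-1/(d+1)}\le C_dr$, which contradicts $s\ge16r$ for small $c_2$. So Lemma 4.3 applies.

Thus $R\ge c_d\,\sigma(R)\mathsf N(R/T)$. The right side decreases in $R$, so (3) gives $R\ge c_d\Psi$. For large $T$ this exceeds $1$, and (1) follows.

## 5 Upper bounds

Let $w=\lfloor W/(C_d\ell_T)\rfloor\ge1$, with $C_d$ large enough that the state holds the $O(w)$ grid addresses, counts and sums used below. Rewards are rounded down to multiples of $T^{-2}$. For $u\ge1/T$, write $n(u)=\lceil6\ell_Tu^{-2}\rceil$. By Hoeffding's inequality, a rounded average of at least $n(u)$ independent rewards is within $u$ of the average of their means, except with probability $2T^{-3}$.

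### 5.1 Refinement in an unknown order

Fix a block of at most $k$ actions, and consider a pass that ignores all entries outside the block. It runs $w$ registers, initially empty. On each entry from the block, every register does the following.

1. With probability $1/(8k\,n(r))$, using a fresh coin from the seed, it *restarts*: it erases its contents and stores the entry's action.
2. If it stores the entry's action, it adds the reward to its sum.
3. If it has now added $n(r)$ rewards, it reports the action and their average, and becomes empty.

**Lemma 5.1 (Random restarts).** *Fix any log in which each action of the block occurs either $0$ or $n^+=2n(r)\lceil96\ell_Tk/w\rceil$ times. Each action of the block that occurs is reported with probability at least $1-T^{-3}$.*

*Proof.* Delete the ignored entries, leaving at most $kn^+$. Split the occurrences of the given action into $n^+/(2n(r))$ consecutive groups of size $2n(r)$. The groups span disjoint intervals of the log. So at least $n^+/(4n(r))$ of them span at most $4k\,n(r)$ entries.

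Fix such a group and a register. The action is reported if the register restarts exactly once in the interval, at one of the group's first $n(r)$ entries. This has probability at least
$$\frac{n(r)}{8k\,n(r)}\left(1-\frac1{8k\,n(r)}\right)^{4k\,n(r)}\ge\frac1{16k}.$$
These events use disjoint coins, and there are at least $wn^+/(4n(r))\ge48\ell_Tk$ of them. All fail with probability at most $e^{-3\ell_T}$. ∎

### 5.2 Active sets from sums

Choose dyadic scales $1/T\le r<s\le h\le1$ and $1=u_0\ge u_1\ge\dots\ge u_L=s$. A *level-$i$ cell* is a cell of the dyadic partition of side $u_i$. The $H=h^{-d}$ cells of side $h$ are *tiles*. The midpoints of the cells of side $r$ are *fine actions*. Put
$$S=\begin{cases}L+1,&H=1,\\(L+1)(L+2)/2,&H>1,\end{cases}$$
and assume
$$(h/s)^d\le w,\qquad HS\le B-1.\tag{6}$$
The policy keeps a reference action $\bar x$ and a lower bound $\bar\mu$ on its mean. Initially $\bar x$ is the center of $\mathcal X$ and $\bar\mu=0$.

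**Screening a tile $Q$ to depth $j$.** The level-$0$ cell is active. For $i=1,\dots,j$, submit one batch with $n(u_i)$ pulls for each level-$i$ cell that meets $Q$. Such a cell is a *candidate* if it lies in an active cell of level $i-1$. A candidate's pulls go to its midpoint, and all other pulls go to $\bar x$.

One pass computes, for each candidate, the average $\widehat\mu$ of all entries at its midpoint. By (6), there are at most $w$ candidates. If the largest value of $\widehat\mu-u_i$ exceeds $\bar\mu$, this value and its midpoint replace $\bar\mu$ and $\bar x$. A candidate is then declared active if $\widehat\mu+2u_i\ge\bar\mu$.

**Refining $Q$.** Put $P'=\lfloor P/(HS)\rfloor$ and $k=\lceil(h/r)^d/P'\rceil$. Submit one batch with $n(r)$ pulls per fine action of $Q$ if $k\le w$, and $n^+$ pulls otherwise. Pulls for fine actions outside the active level-$L$ cells are redirected to $\bar x$. Since $r<s$, the action $\bar x$ is never a fine action.

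Split the fine actions of $Q$ into at most $P'$ fixed blocks of size at most $k$, and make one pass per block. If $k\le w$, the pass reports the full average of every action of the block that occurs. Otherwise it uses the registers of Section 5.1. The policy retains the largest report so far, with its action.

**Schedule.** If $H=1$, screen the tile to depth $L$ and refine it. If $H>1$, first make sweeps $j=1,\dots,L$, where sweep $j$ screens every tile to depth $j$. In a final sweep, screen each tile to depth $L$ and refine it immediately. In both cases, the last batch plays the action with the largest report, or $\bar x$ if there is none. The schedule is cut off if it reaches round $T$ earlier.

**Lemma 5.2 (Regret at fixed scales).** *Under (6), this policy respects the budgets $B,P,W$ and has fixed boundaries. On instances with latency bias at most $\eta$, its expected regret is at most*
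$$C_d\ell_T^3S\Bigl[\max_{1\le i\le L}(H\vee u_i^{-d})\frac{u_{i-1}}{u_i^2}+s\,\mathsf N(r)\Bigr]+C_dTr+2T\eta\,\mathbf 1\Bigl\{r^{-d}>\frac{Pw}{4S}\Bigr\},$$
*where an empty maximum is $0$. If the indicator is zero, the policy's actions do not depend on the order of the logs.*

Appendix B proves the lemma, and Appendix C chooses the scales.

## 6 Minimax regret with reward-dependent latencies

Shuffled instances have bias $0$, so (2) follows from (1) and the next theorem.

**Theorem 6.1.** *For all $\eta\in(0,1]$, we have $\mathfrak R^\eta_T(B,P,W)\ge c_dT(\eta\wedge(PW)^{-1/d})$.*

We use the following result of Kalyanasundaram and Schnitger (1992) and Razborov (1992). A public-coin protocol that decides, with error at most $1/3$, whether two subsets of $[K]$ intersect must exchange $\Omega(K)$ bits, however many rounds it uses.

*Proof.* Let $u=c(\eta\wedge(PW)^{-1/d})$, with $c\le1/6$ to be chosen. Take $K\ge(6u)^{-d}$ disjoint balls of radius $u$ in $\mathcal X$, with centers $z_g$. For $E\subseteq[K]$, put
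$$f_E(x)=\tfrac12+\sum_{g\in E}(u-\|x-z_g\|_\infty)_+.$$
Suppose Alice holds $E_1$ and Bob holds $E_2$. Define an instance in which $D$ is uniform on $\{1,2\}$ and, given $D$, the reward is Bernoulli with mean $f_{E_D}(x)$. Its mean $(f_{E_1}+f_{E_2})/2$ is 1-Lipschitz, and its latency bias is at most $u/2\le\eta$. If the sets intersect, every action outside the balls indexed by $E_1\cap E_2$ has gap at least $u/2$.

The players simulate a given policy. They draw its seed and all latencies with public coins. Alice draws the rewards with latency $1$, and Bob draws the others. Every log consists of Alice's entries followed by Bob's, so a pass requires sending the state to Bob and back. Both players then know all of the policy's decisions, after at most $2PW$ bits in total.

Finally, they choose a uniformly random round. Using two more bits, they answer "intersecting" exactly when its action lies in a ball indexed by both sets. This never errs on disjoint sets. If the policy's expected regret is always at most $Tu/6$, it errs with probability at most $1/3$ on intersecting sets. Then $2PW+2=\Omega(K)$, while $K\ge(6c)^{-d}PW$. For small $c$ this is a contradiction. ∎

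When $R\ge T(PW)^{-1/d}$, we have $\mathsf N(R/T)=(T/R)^{d+2}$. So for $W\ge C_d\ell_T$, Theorem 3.1 at $\eta=1$ reads
$$\mathfrak R_T^1(B,P,W)=\widetilde\Theta_d\bigl(R_0\vee T(PW)^{-1/d}\bigr).\tag{7}$$
The policy attaining (7) does not depend on the order of the logs. Hence (7) is also the minimax regret against an adversary who orders each log knowing all rewards and the seed. For $P=B-1$, the last term is the regular-grid guarantee that Lyu and Huang (2026, Section 5.4) improve upon in submission order.

## 7 Conclusion

In submission order, memory limits the regional information that guides the tests. In random order, it also raises the number of pulls that each test needs. When latencies depend on rewards, it limits the number of actions that can be compared at all.

One intermediate case remains open: a scheduler that sees the learner's state, but no unread rewards, and chooses the next entry adaptively. It cannot select entries by their rewards, yet it can postpone the actions that the registers hold. Our results place its minimax regret between (1) and (7).

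## A Lower-bound proofs

Relative entropy is measured in nats. We use $\mathrm{KL}(\mathrm{Ber}(a)\Vert\mathrm{Ber}(b))\le6(a-b)^2$ for $a,b\in[1/4,3/4]$.

### A.1 Evidence in one segment

**Lemma A.1.** *Let $r\le1/16$, and let $\mu_0$ be a finite product of Bernoulli laws with means in $[1/4,3/4]$. Let $I_1,\dots,I_K$ be disjoint sets of at most $1/r$ coordinates each. Obtain $\mu_g$ from $\mu_0$ by changing the means in $I_g$ by at most $r/2$. For every nonempty event $E$, the ratios $\rho_g=\mu_g(E)/\mu_0(E)$ satisfy*
$$\sum_g(\rho_g-1-\log\rho_g)\le8e^7r\log\frac1{\mu_0(E)}.$$

*Proof.* The likelihood ratio $Z_g=d\mu_g/d\mu_0$ is a product of at most $1/r$ factors in $[1-2r,1+2r]$. Hence $e^{-3}\le Z_g\le e^2$, and changing one coordinate changes $Z_g$ by at most $4e^2r$.

For $a\in\mathbb R^K$, let $Z=\sum_ga_g(Z_g-1)$. It has mean zero under $\mu_0$, and the squares of its coordinatewise differences sum to at most $16e^4r\|a\|_2^2$. The bounded-differences bound (McDiarmid, 1989) gives $\log\mathbb E_{\mu_0}e^Z\le2e^4r\|a\|_2^2$. By Jensen's inequality,
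$$\sum_ga_g(\rho_g-1)=\mathbb E_{\mu_0}[Z\mid E]\le2e^4r\|a\|_2^2+\log\frac1{\mu_0(E)}.$$
Taking $a_g=(\rho_g-1)/(4e^4r)$ yields $\sum_g(\rho_g-1)^2\le8e^4r\log(1/\mu_0(E))$. Finally, $\rho_g\ge e^{-3}$, and $\rho-1-\log\rho\le(\rho-1)^2/\rho$ for $\rho>0$. ∎

### A.2 Proof of Lemma 4.1

Fix $v$, and index the neighborhoods $G_{j,v_j,k}$ by $g\in[K]$. Write $G_g$, $N_g$ and $\mathbb P_g$ for a neighborhood, its count and the law under its alternative. Put $\mathbb P_0=\mathbb P_v$.

Let $U_g$ be the event that more than half of all $T$ pulls lie in $G_g$. These events are disjoint. By (H2), the regret under $\mathbb P_g$ is at least $Tr/4$ outside $U_g$, so $\mathbb P_g(U_g^c)\le1/16$. With $F_g=\{N_g\le n\}\setminus U_g$, we get
$$\frac1K\sum_g\mathbb P_0(N_g\le n)\le\frac1K+\frac1{16}+\frac1K\sum_g\bigl[\mathbb P_0(F_g)-\mathbb P_g(F_g)\bigr].$$
For small $r_d$ we have $K\ge16$, so it suffices to bound the last average by $1/8$. Note that $F_g$ is determined by the seed and the results of the first $B-1$ batches.

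**The case $K\le PW$.** Let $\mathbb P_g'$ use the alternative mean for the first $\lfloor n\rfloor$ submitted pulls in $G_g$, and the base mean for all other pulls. On $F_g$, the laws $\mathbb P_g'$ and $\mathbb P_g$ assign the same likelihood to the first $B-1$ batches. So $\mathbb P_g'(F_g)=\mathbb P_g(F_g)$. The chain rule gives $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_g')\le6n(r/2)^2\le2c_0$, and Pinsker's inequality finishes this case for small $c_0$.

From now on, assume $K>PW$.

**Segments.** Put $J=\lceil12nr\rceil$. Cut each log of length $z$ into $J$ consecutive, possibly empty, segments of length at most $\lceil z/J\rceil$, using a rule that depends only on $z$. Call a segment *crowded for $g$* if more than $1/r$ of its actions lie in $G_g$. Let $O_g$ be the event that $N_g\le n$ and some segment of the first $B-1$ logs is crowded for $g$.

Condition on the past and on a submitted batch with at most $n$ pulls in $G_g$. The number of these pulls in a given segment is hypergeometric, with mean at most $n/J+1\le1/(6r)$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963). So the segment is crowded with probability at most $(e/6)^{1/r}\le2^{-1/r}$.

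At most $n$ batches both contain a pull in $G_g$ and leave the cumulative count at most $n$. Since $n\le C_dr^{-d-2}$, for small $r_d$ we obtain
$$\mathbb P_0(O_g)\le nJ2^{-1/r}\le\frac1{16}.\tag{8}$$

Now let $\mathbb P_g'$ be the law in which the rewards of each batch are drawn after its latencies, using the base mean in segments crowded for $g$ and the alternative mean elsewhere. As in the first case,
$$\mathbb P_g'(F_g\setminus O_g)=\mathbb P_g(F_g\setminus O_g).\tag{9}$$

**Factorization.** Draw all latencies in advance, and put $\xi=(\omega,D_1,\dots,D_T)$. Its law is the same under all the measures considered. Let $\Pi$ list the states at the end of every segment in every pass, padded to $PJ$ entries. Thus $\Pi$ takes at most $2^{PJW}$ values.

Condition on $\xi$. A possible value $\pi$ of $\Pi$ determines every decision of the policy. In particular, it determines the batches, the passes, and the pulls that make up each segment $i\in[B]\times[J]$.

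The event $\Pi=\pi$ occurs exactly when, in every pass, each segment takes the recorded entering state to the recorded exit state. For segment $i$, all these conditions together define a set $E_i(\pi)$ of reward vectors of that segment alone. Let $\mu_{0,i}^\pi$ and $\mu_{g,i}^\pi$ be the product Bernoulli laws that $\mathbb P_0$ and $\mathbb P_g'$ prescribe for its actions. Then
$$\mathbb P_0(\pi\mid\xi)=\prod_i\mu_{0,i}^\pi(E_i(\pi)),\qquad\mathbb P_g'(\pi\mid\xi)=\prod_i\mu_{g,i}^\pi(E_i(\pi)).$$

Let $\rho_{g,i}(\pi)$ be the $i$th factor of the second product divided by that of the first. Under $\mathbb P_0$, given $\xi$ and $\Pi=\pi$, the rewards of segment $i$ have law $\mu_{0,i}^\pi$ conditioned on $E_i(\pi)$. So $\rho_{g,i}(\Pi)$ is the conditional expectation of that segment's likelihood ratio given $(\xi,\Pi)$. This likelihood ratio has mean one given $\xi$ and the earlier batches. Hence $\mathbb E_0[\rho_{g,i}\mid\xi]=1$.

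**Total evidence.** Let $Q_0$ and $Q_g$ be the laws of $(\xi,\Pi)$ under $\mathbb P_0$ and $\mathbb P_g'$. Lemma A.1 applies to every segment, with $I_g$ empty when the segment is crowded for $g$. Therefore
$$
\begin{aligned}
\sum_g\mathrm{KL}(Q_0\Vert Q_g)
&=\mathbb E_0\sum_i\sum_g(\rho_{g,i}-1-\log\rho_{g,i})\\
&\le8e^7r\,\mathbb E_0\log\frac1{\mathbb P_0(\Pi\mid\xi)}\\
&\le8e^7r\,PJW\ \le\ 8e^7(12c_0+r)K.
\end{aligned}
$$
For small $c_0$ and $r_d$, Pinsker's and Jensen's inequalities give $K^{-1}\sum_g\mathrm{TV}(Q_0,Q_g)\le1/16$.

The event $F_g\setminus O_g$ is determined by $(\xi,\Pi)$. By (8) and (9),
$$\mathbb P_0(F_g)-\mathbb P_g(F_g)\le\frac1{16}+\mathrm{TV}(Q_0,Q_g).$$
Averaging over $g$ gives the required bound $1/8$. ∎

### A.3 Proof of Lemma 4.3

**Scales.** Put $L=B-2$ and $t_0=0$. For $1\le j\le L$ and a small constant $\kappa\le1$ depending on $d$, define
$$\epsilon_j=\frac{2^{j-L}}{48},\qquad\delta_j=\kappa\epsilon_j^2R^{-\lambda_{j-1}},\qquad t_j=\frac{16R}{\epsilon_j\delta_j}.$$
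For $j\ge2$, the identity $p\lambda_{j-1}=1+\lambda_{j-2}$ gives $\delta_j^pt_{j-1}=128\kappa^{p-1}\epsilon_j^{2p-3}$. Since $p\ge3$, for all $j\ge1$ we have
$$\delta_j^pt_{j-1}\le128\kappa^2\epsilon_j^2,\qquad\text{and}\qquad t_L=\frac{16\cdot48^3}\kappa R^{p\lambda}.\tag{10}$$
Also $\lambda-\lambda_{j-1}\ge p^{-j}$ and $\log R\ge p^L$, so $R^{\lambda-\lambda_{j-1}}\ge\exp(p^{L-j})\ge4^{L-j}$. Hence $\delta_j\ge\kappa48^{-2}R^{-\lambda}\ge s$, provided $c_1\le\kappa48^{-2}$.

**The early batches are short.** Let $\mathcal H_t$ consist of the seed and the rewards and latencies of the pulls numbered at most $t$. It determines whether $\tau_{j-1}\le t$. When this holds, it also determines $\tau_j$ and all actions up to $\tau_j$.

Fix $v$ and $j$, write $\delta=\delta_j$, and let $E_j=\{\tau_{j-1}\le t_{j-1},\ \tau_j>t_j\}$. Take $K'\ge2\vee(6\delta)^{-d}$ disjoint balls of radius $\delta$ in $\mathcal X$, with centers $z_g$. Let $\widetilde{\mathbb P}_g$ be the law under the mean
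$$\widetilde f_g(x)=f_v(x)\vee\bigl(\tfrac14+\delta-\|x-z_g\|_\infty\bigr).$$
This mean is 1-Lipschitz and, by (H1), within $\delta$ of $f_v$. Outside ball $g$, it equals $f_v$ and has gap at least $\delta-s/4\ge\delta/2$.

Let $E_{j,g}$ be the event that $E_j$ occurs and at most half of the first $\tau_j$ pulls lie in ball $g$. On this event the regret under $\widetilde f_g$ is at least $t_j\delta/4$. So $\widetilde{\mathbb P}_g(E_{j,g})\le\epsilon_j/4$.

The event $E_{j,g}$ is determined by $\mathcal H_{t_{j-1}}$. Because the balls are disjoint, the relative entropy of this history under $\mathbb P_v$ with respect to $\widetilde{\mathbb P}_g$, averaged over $g$, is at most
$$6\delta^2t_{j-1}/K'\le C_d\delta^pt_{j-1}.$$
By (10) and Pinsker's inequality, the average total variation distance is at most $\epsilon_j/4$ for small $\kappa$.

On $E_j$, all but at most one of the events $E_{j,g}$ occur. Hence
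$$\tfrac12\mathbb P_v(E_j)\le\frac1{K'}\sum_g\mathbb P_v(E_{j,g})\le\frac{\epsilon_j}2.$$
If $\tau_L>t_L$, some $E_j$ occurs. Thus $\mathbb P_v(\tau_L>t_L)\le\sum_j\epsilon_j\le1/24$.

**Information.** Compare each base instance with the constant mean $1/4$. By (H1), the chain rule and (10),
$$I(V;\mathcal H_{t_L}\mid\omega)\le\frac{6(s/4)^2t_L}{\log2}\le C_dc_1^ps^{-d}\le\frac m{24}$$
for small $c_1$. The history $\mathcal H_{t_L}$ determines whether $\tau_L\le t_L$, and in that case it determines $\mathsf A$. So
$$I(V;\mathsf A\mid\mathcal H_{t_L})\le m\,\mathbb P(\tau_L>t_L)\le\frac m{24}.$$
Adding the two bounds proves the lemma. ∎

## B Upper-bound construction

*Proof of Lemma 5.2.*

**Resources.** Each tile uses $S$ batches of predetermined lengths, so there are at most $HS+1\le B$ batches. Since $P\ge B-1$, we have $P'\ge1$. Each nonfinal log is read at most $P'$ times, which gives at most $P$ passes.

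The state holds the reference, the best report, the activity flags of at most two levels of one tile, and at most $w$ accumulators or registers. This takes $O_d(w\ell_T)$ bits.

We have $P'\ge P/(2HS)$. If $k>w$, then $k\ge2$, and so
$$w<k\le\frac{2(h/r)^d}{P'}\le\frac{4Sr^{-d}}P.\tag{11}$$
Thus random restarts are used only when the indicator in the lemma equals one. Otherwise every decision depends only on full sums and counts, and hence not on the order. By (11), in either case the total number of refinement pulls is at most $C_d\ell_T^3S\,\mathsf N(r)$.

**Confidence event.** A screening average uses all pulls of one action in a batch, and their number is fixed when the batch starts. So at level $i$ it has error at most $u_i$, except with probability $2T^{-3}$, whatever the latencies. Likewise, a full refinement average has error at most $r$.

A register reports an average of $n(r)$ consecutive occurrences of one action in a log. There are at most $T$ such windows in all. Given the past and the latencies of the batch, the rewards in a window are independent, with means within $\eta$ of the action's mean. So each window has error at most $r+\eta$, except with probability $2T^{-3}$. The restart coins are independent of the log, so Lemma 5.1 applies.

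With probability at least $1-5T^{-2}$, all these estimates are accurate and every fine action occurring in a processed log is reported. The complement contributes $O(1)$ to the expected regret. We work on this event.

**Gaps.** At all times, $\bar\mu\le f(\bar x)\le f^\star$ and $\bar\mu$ is nondecreasing. Fix a maximizer $x^\star$. If a level-$i$ candidate contains $x^\star$, its estimate is at least $f^\star-3u_i/2$. It therefore becomes active, and from then on
$$\bar\mu\ge f^\star-3u_i.\tag{12}$$
By induction, this happens at every level whenever the tile of $x^\star$ is screened.

If (12) holds when level-$i$ flags are set, every point of an active cell has gap at most $3u_i+2u_i+u_i+u_i/2\le7u_i$. Every level-$i$ flag that a later batch uses was set under (12). For $H=1$, this is because the reference is updated before the flags are set. For $H>1$, such flags are used only in sweeps after sweep $i$. At level $0$ the claim is trivial.

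Consequently, level-$i$ pulls have gap at most $7u_{i-1}$, and refinement pulls have gap at most $7s$. These bounds include the pulls of $\bar x$.

**Regret.** There are $H\vee u_i^{-d}$ pairs of a tile and a level-$i$ cell meeting it. So screening costs at most
$$7S\max_{1\le i\le L}(H\vee u_i^{-d})\,n(u_i)\,u_{i-1}.$$
Refinement costs at most $C_d\ell_T^3Ss\,\mathsf N(r)$.

If the last batch is reached, the fine action whose cell contains $x^\star$ has been reported, and its gap is at most $r/2$. The selected action therefore has gap at most $r/2+2r+2\eta\mathbf 1\{k>w\}$. Summing the three costs proves the lemma. ∎

## C Proof of the upper bound and consequences

### C.1 Proof of the upper bound in Theorem 3.1

Since $\mathfrak R_T^{\rm sh}\le\mathfrak R_T^0$, it suffices to match (2). Put $S_0=3\ell_T^2$ and choose the target
$$R=\begin{cases}\Psi,&\eta<(PW)^{-1/d},\\ \Psi\vee T\bigl(4S_0/(Pw)\bigr)^{1/d},&\eta\ge(PW)^{-1/d}.\end{cases}$$
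If $R>T/4$, play a fixed action. Otherwise, let $\lceil z\rceil_2$ denote the least power of two that is at least $z$, and put $r=\lceil R/T\rceil_2$. Since $R\ge T^\alpha$, we have $r^{-d-1}\le R$.

**The case $B-1<S_0$.** Take $h=1$, $L=B-2$ and
$$s=\bigl\lceil2r\vee w^{-1/d}\vee R^{-\lambda}\bigr\rceil_2,\qquad u_i=\bigl\lceil s\vee R^{-\lambda_i}\bigr\rceil_2.$$
Then (6) holds and $S\le S_0$. Using $p\lambda_i=1+\lambda_{i-1}$, the screening term in Lemma 5.2 satisfies
$$u_{i-1}u_i^{-p}\le2(s^{-d-1}\vee R)\le2R.$$

**The case $B-1\ge S_0$.** Take
$$h=\Bigl\lceil2r\vee\Bigl(\frac{S_0}{B-1}\Bigr)^{1/d}\Bigr\rceil_2,\qquad s=\bigl\lceil2r\vee hw^{-1/d}\bigr\rceil_2,\qquad u_i=2^{-i},\qquad L=\log_2\frac1s.$$
Then $S\le(L+1)^2\le S_0$ and (6) holds. Since $H\le s^{-d}$, the screening term is at most $2s^{-d-1}\le2R$.

**Refinement and exploitation.** In both cases, $s=\widetilde O_d(r\vee\sigma(R))$. Since $R\ge\Psi$ and $r\ge R/T$, equation (3) gives $\sigma(R)\mathsf N(r)\le R$. If $r>\sigma(R)$, then $r^{-d}<BW\le2PW$, so $r\,\mathsf N(r)\le2r^{-d-1}\le2R$. Thus $s\,\mathsf N(r)=\widetilde O_d(R)$. Also $Tr\le2R$.

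For the first choice of $R$, Lemma 5.2 gives regret $\widetilde O_d(\Psi)+2T\eta$. For the second choice, its indicator vanishes, and the regret is $\widetilde O_d(\Psi\vee T(PW)^{-1/d})$ in every order. Both match (2). ∎

### C.2 Proof of the pass-complexity corollary

The first claim follows from (7). For the second, (1) gives $R_0\le\Psi\le C_d\Lambda R_0$. We have $R_0=\sigma(R_0)(T/R_0)^{d+2}$, and $\sigma(\Psi)\ge\sigma(R_0)R_0/\Psi$ because $\lambda\le1$. By (3),
$$PW\ge\frac{\sigma(\Psi)}\Psi\Bigl(\frac T\Psi\Bigr)^{2d+2}\ge\Bigl(\frac{R_0}\Psi\Bigr)^{2d+4}\Bigl(\frac T{R_0}\Bigr)^d.\qquad∎$$

### C.3 Proof of Theorem 1.1

Take $P=B-1$. If $B\ge C_d\log\log T$, then $p^{-(B-2)}\log T\le1$. Replacing $\lambda$ by $1/(d+1)$ and $P$ by $B$ then changes the right side of (3) by a bounded factor for $1\le R\le T$. So it changes $\Psi$ by a bounded factor.

After this replacement, $\Psi_i=T^\alpha\bigl(T^{d/(d+2)}/(BW)\bigr)^{\theta_i}$, where
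$$\theta_1=0,\qquad\theta_2=\frac1{d(d+3)},\qquad\theta_3=\frac{d+1}{2d^2+5d+4},\qquad\theta_4=\frac{d+1}{d(2d+3)}.$$
The largest exponent is $\theta_4$. This gives the second row of the table. It also gives the third, because that class contains the shuffled instances and has bias $0$. The last row follows from (7), since $T(BW)^{-1/d}=T^\alpha\bigl(T^{d/(d+2)}/(BW)\bigr)^{1/d}$. ∎
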